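\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Online Generalized Sparse Regression in Arbitrary Order:\\ How Much Memory Is Needed?}
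\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online hard thresholding estimates a sparse vector or a low-rank matrix from $n$ streaming observations at the rate $1/n$, without a regularization parameter and at any restricted condition number $\kappa$. It stores the full $D\times D$ Gram matrix, where $D$ is the number of unknowns, and its error bound exceeds the offline bound by a factor $\kappa^2$. Known methods with less memory need each new portion of the stream to be representative of the whole. We study how much memory is needed when only the cumulative design is well conditioned. Let $h=r\log(ed/r)$ for $r$-sparse vectors in $\RR^d$ and $h=r(d_1+d_2)$ for $d_1\times d_2$ matrices of rank $r$. We give a one-pass algorithm with closed-form updates that, after a start-up phase, keeps $\cO(\kappa^2hD)$ numbers and matches the offline error bound up to a universal constant in every round. The covariates may be chosen by an adversary who sees the state of the algorithm. Conversely, every algorithm with this guarantee needs $\Omega(hD)$ bits. For bounded $\kappa$, and up to the word length, the memory required is thus the intrinsic dimension times the ambient dimension.
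\end{abstract}

\section{Introduction}

Many high-dimensional regression problems are tractable because the unknown coefficient $\Theta^*$ has few nonzero entries or has low rank. Write $\Upsilon(\Theta)$ for either notion of sparsity, let $s^*=\Upsilon(\Theta^*)$, and let $D$ be the number of entries of $\Theta^*$. When $n$ observations are available at once, the benchmark is constrained least squares,
\begin{equation}\label{eq:offline}
\widehat\Theta_n\in\argmin\{\cL_n(\Theta):\Upsilon(\Theta)\le s^*\},
\qquad
\EE\|\widehat\Theta_n-\Theta^*\|^2\le\frac{8s^*\sigma_x^2}{\alpha^2n}.
\end{equation}
Here $\cL_n$ is the average squared loss, $\alpha$ is its restricted strong convexity parameter, and $\sigma_x^2$ measures the size of the score; see \citet[Section 3]{yangsun}.

Now let the observations arrive one at a time, after an initial batch of size $t_0$. \citet{yangsun} take a fixed number of hard thresholding steps on $\cL_n$ in each round. If the projection level $s$ exceeds $\kappa^2s^*$, where $\kappa$ is the restricted condition number, their main theorem bounds the mean squared error by a geometrically decaying term plus $\cO(s\sigma_x^2/(\alpha^2n))$. They state the result for i.i.d.\ data, but the argument uses only the conditioning of the cumulative loss and a bound on the score. Three issues remain.
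\begin{enumerate}
\item \textbf{Quadratic memory.} The algorithm keeps the Gram matrix. This takes $d^2$ numbers for vectors in $\RR^d$ and $d_1^2d_2^2$ numbers for $d_1\times d_2$ matrices.
\item \textbf{The order of the data.} Covariates may drift, arrive sorted by source, or be selected using earlier estimates. The Gram matrix is insensitive to this, and a cheaper summary should be too.
\item \textbf{The statistical price of overparametrization.} The error bound scales with $s$, so it exceeds \eqref{eq:offline} by a factor of order $\kappa^2$.
\end{enumerate}

Existing ways of saving memory resolve the first issue at the expense of the second. Multistage mirror descent \citep{anw,jkt} attains the rate $1/n$ with $\cO(D)$ memory, but each observation must supply an unbiased gradient of one population loss. The surrogate losses of \citet{jly} and \citet{olin} take their curvature from a subsample, which must resemble the rest of the data. The iterative Hessian sketch \citep{pw} handles arbitrary designs, but reads the data several times. We therefore ask:
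\begin{quote}
\it How much memory does a one-pass algorithm need to match the offline bound, if only the cumulative design is known to be well conditioned?
\end{quote}

The answer is $D$ times the intrinsic dimension $h$, which is $s^*\log(ed/s^*)$ for vectors and $s^*(d_1+d_2)$ for matrices. Our algorithm keeps a Gaussian sketch of the design with $m\asymp\kappa^2h$ rows, together with one gradient, evaluated at an anchor point that moves whenever the sample size doubles. Informally, outside an event of small probability, its estimates satisfy
\begin{equation}\label{eq:informal}
\EE\|\Theta_n-\Theta^*\|^2\lesssim
\underbrace{\rho_n^2\,\EE\|\Theta_{t_0}-\Theta^*\|^2}_{\text{initial error}}
+\underbrace{\frac{s^*\sigma_x^2}{\alpha^2n}}_{\text{offline bound}} .
\end{equation}
The factor $\rho_n^2$ is divided by four in each round of a start-up phase and decays like $n^{-3/2}$ afterwards. The hidden constant is universal, the noise level need not be known, and the stream may be generated adaptively. We also prove that no algorithm with $o(hD)$ bits satisfies \eqref{eq:informal} on all such streams, whatever its running time. Table~\ref{tab:compare} gives the comparison.

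\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & \citet{yangsun} & Theorem~\ref{thm:main} & Lower bound (bits)\\ \hline
Memory, vectors & $d^2$ & $\kappa^2s^*d\log(ed/s^*)$ & $s^*d\log(ed/s^*)$\\
Memory, matrices & $d_1^2d_2^2$ & $\kappa^2s^*(d_1+d_2)d_1d_2$ & $s^*(d_1+d_2)d_1d_2$\\
Conditioning level $s$ & $\kappa^2s^*$ & $\kappa s^*$ & \\
Error bound relative to \eqref{eq:offline} & $\kappa^2$ & $1$ & \\ \hline
\end{tabular}
\caption{Orders of magnitude. Memory is counted after the start-up phase, for horizons that are at most doubly exponential in $h$.}\label{tab:compare}
\end{table}

\subsection{Related Work}

The closest algorithmic idea is due to \citet{pw}, who combine a sketched Hessian with an exact gradient at the current iterate. They recompute that gradient with a new pass over the data. We carry it from one anchor to the next using the sketch itself, and show that the resulting errors, which are never corrected, stay at the level of the noise. \citet{mai} give optimal oblivious sketches for approximating the residual of sparse regression within a factor $1+\epsilon$. Deducing the rate $1/n$ from such a guarantee would require a sketch that grows with $n$. Our treatment of adaptive covariates uses the method of mixtures \citep{dlp}, which \citet{li} applied to sequential random projections.

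Overparametrization linear in $\kappa$ is known offline \citep{liubarber,as}, and \citet{lmw} give complexity-theoretic evidence that it cannot be improved. Offline, the error bound \eqref{eq:offline} is also attained by convex regularization \citep{brt,nw}. The last two rows of Table~\ref{tab:compare} therefore bring the online guarantee up to the offline state of the art, and our main contribution is in the first two rows. Our inner iteration is a relaxed greedy method \citep{bcdd,ssz} with the anchoring of \citet{halpern}. It is restarted after sparsification, as in \citet{jkt}.

Memory lower bounds for i.i.d.\ data appear in \citet{sd} for sparse regression, in \citet{ssv} for high-accuracy dense regression, and in \citet{ghps} for detecting planted structures. For dense problems in arbitrary order, quadratic lower bounds are due to \citet{cw} and \citet{dks}. Like that of \citet{cw}, our lower bound is an indexing argument. It uses the barrier method of \citet{bss} to keep the hard design well conditioned. We are not aware of an earlier one-pass algorithm with subquadratic memory that attains \eqref{eq:offline} in arbitrary order, or of an earlier lower bound of order $hD$ for this task.

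\subsection{Notation}

The user supplies an integer $r\ge\max\{s^*,1\}$. In the \emph{vector case}, $\Theta\in\RR^d$, $\Upsilon$ counts nonzero entries, $r\le d$, and
\[
D=d,\qquad h=r\log(ed/r),\qquad \|\cdot\|_\star\text{ is the }\ell_\infty\text{ norm}.
\]
In the \emph{matrix case}, $\Theta\in\RR^{d_1\times d_2}$, $\Upsilon$ is the rank, $r\le\min\{d_1,d_2\}$, and
\[
D=d_1d_2,\qquad h=r(d_1+d_2),\qquad \|\cdot\|_\star\text{ is the spectral norm}.
\]
We identify parameters and covariates with vectors in $\RR^D$, write $\|\cdot\|$ for the Euclidean norm, and write $\|\cdot\|_\op$ for the norm of a linear map on $\RR^D$. Let $\cC_k=\{v:\Upsilon(v)\le k\}$, let $\cS_k$ be its unit vectors, and let $\Pi_r$ be a Euclidean projection onto $\cC_r$. We use the norm
\[
\|v\|_{(r)}=\|\Pi_rv\|=\max_{u\in\cS_r}\ip uv\le\sqrt r\,\|v\|_\star .
\]
Every $v\in\cC_{2k}$ is a sum of two orthogonal elements $v',v''$ of $\cC_k$, and then
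\begin{equation}\label{eq:split}
\|v'\|+\|v''\|\le\sqrt2\,\|v\|.
\end{equation}
The letters $c$ and $C$, and the symbol $\lesssim$, refer to positive universal constants. We have not tried to optimize them.

\section{Why a Re-Anchored Sketch Works}

This section sets up the problem, explains why the obvious compressions of the Gram matrix lose the rate, and describes the algorithm.

\subsection{Problem Setup}

In round $n=1,\dots,N$ we observe $(X_n,Y_n)\in\RR^D\times\RR$. Define
\[
H_n=\sum_{i\le n}X_iX_i^\top,\qquad
G_n(\Theta)=n\nabla\cL_n(\Theta)=\sum_{i\le n}X_i\big(\ip{X_i}{\Theta}-Y_i\big).
\]
The first $t_0$ observations form the initial batch. When a ground truth $\Theta^*\in\cC_r$ is specified, the noise is $\epsilon_i=Y_i-\ip{X_i}{\Theta^*}$.

After seeing $(X_n,Y_n)$, the algorithm draws $z_n\sim\mathcal N(0,I_m/m)$, independently of everything so far. We place no other restriction on how the stream is generated. In particular, $(X_n,Y_n)$ may depend on all earlier data, all earlier estimates, and $z_1,\dots,z_{n-1}$.

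\subsection{Why Compressing the Gram Matrix Is Challenging}

The sketch and its error are
\[
A_n=\sum_{i\le n}z_iX_i^\top\in\RR^{m\times D},\qquad E_n=A_n^\top A_n-H_n .
\]
On sparse directions, $E_n$ is a small multiple of $n$. The score $G_n(\Theta^*)$, however, is only of order $\sqrt n$. Suppose we store $\sum_iX_iY_i$ exactly and replace $H_n$ by $A_n^\top A_n$. The gradient at $\Theta^*$ is then wrong by $E_n\Theta^*$, which soon dominates the score, so the estimator is inconsistent. Sketching the responses as well does not help, because the accuracy is then limited by $m$ instead of $n$ \citep{pw}. Keeping a uniform subsample also fails, since in arbitrary order a few rows may carry most of the information about some direction.

\subsection{Moving the Anchor}

If we knew $G_n$ at a sparse anchor $\bar\Theta$, we could approximate $G_n(\Theta)$ by $G_n(\bar\Theta)+A_n^\top A_n(\Theta-\bar\Theta)$. The error at $\Theta^*$ would be $E_n(\Theta^*-\bar\Theta)$, a small multiple of $\sqrt n$ as long as the anchor is within order $n^{-1/2}$ of the truth. So the anchor has to move, although the old data are no longer available to compute the gradient at its new position.

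We use the approximation above in place of that gradient. A move at time $n'$ leaves a permanent error, which is a small multiple of $\sqrt{n'}$. If we move only when the sample size doubles, these errors form a geometric series dominated by its last term. The errors also feed back into later anchors, and Theorem~\ref{thm:pathwise} shows that this feedback is stable.

\subsection{A Sketched Online Hard Thresholding Algorithm}

Given an affine map $F$ and a point $U_1\in\cC_r$, a \emph{sweep} of length $K$ computes
\begin{equation}\label{eq:sweep}
U_{k+1}=\frac{k}{k+1}\Big(U_k-\eta\,\Pi_rF(U_k)\Big)+\frac1{k+1}U_1,\qquad k=1,\dots,K-1,
\end{equation}
and returns $\Pi_rU_K$. Since $kU_k=kU_1-\eta\sum_{j<k}j\,\Pi_rF(U_j)$, all iterates lie in $\cC_s$ with $s=Kr$. Algorithm~\ref{alg:main} performs one sweep per round. It uses exact gradients for $b\ge1$ start-up rounds, and it moves the anchor at the times
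\[
n_j=2^j(t_0+b),\qquad j=0,1,2,\dots
\]

\begin{algorithm}[t]
\caption{Sketched online hard thresholding.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $r$, $\eta$, $K$, $m$, $b$, and an initial point $\Theta_{t_0}\in\cC_r$. Set $A=0$.
\FOR{$n=1,\dots,N$}
\STATE Receive $(X_n,Y_n)$, draw $z_n$, and set $A\leftarrow A+z_nX_n^\top$.
\IF{$n\le n_0$}
\STATE Store $(X_n,Y_n)$ and let $\hG_n=G_n$.
\ELSE
\STATE Set $g\leftarrow g+X_n(\ip{X_n}{\bar\Theta}-Y_n)$ and let $\hG_n(\Theta)=g+A^\top A(\Theta-\bar\Theta)$.
\ENDIF
\STATE If $n>t_0$, run \eqref{eq:sweep} with $F=\hG_n/n$ and $U_1=\Theta_{n-1}$, and output $\Theta_n=\Pi_rU_K$.
\STATE If $n\in\{n_0,n_1,\dots\}$, set $g\leftarrow\hG_n(\Theta_n)$, then $\bar\Theta\leftarrow\Theta_n$, and discard any stored data.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix $A^\top A$ is never formed. After round $n_0$, the state consists of $\cO(mD)$ numbers, and a round costs $\cO(KmD)$ operations and $K$ projections. The same bounds hold from the first round if $t_0+b\lesssim m$. Section~\ref{sec:nobatch} treats initial batches that are too large to store.

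\section{Global Convergence Analysis}\label{sec:main}

We work under the two assumptions of \citet{yangsun}. The first is their $(s,s)$ strong convexity and smoothness condition, written out for the squared loss.

\begin{assumption}\label{ass:design}
For all $t_0<n\le N$ and $v\in\cC_{2s}$, we have $\alpha n\|v\|^2\le\ip v{H_nv}\le Ln\|v\|^2$. We write $\kappa=L/\alpha$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For all $t_0<n\le N$, we have $\EE\|\sum_{i\le n}\epsilon_iX_i\|_\star^2\le n\sigma_x^2$.
\end{assumption}

The constants $\alpha$ and $L$ are deterministic. If Assumption~\ref{ass:design} holds only on an event, the results remain true after the good events below are intersected with it. Fix $\delta\in(0,1)$, let $\ell=\log\{\log_2(2\kappa N)/\delta\}$, and set
\begin{equation}\label{eq:params}
\eta=\frac1{2L},\qquad K=\lceil704\kappa\rceil,\qquad s=Kr,\qquad m\ge C_0\kappa^2(h+\ell),
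\end{equation}
where $C_0$ is a large universal constant. These choices are in force throughout this section and the next.

The analysis has three steps. The first is that a sweep halves the distance to any sparse point, up to the size of the gradient at that point. Although the iterates have sparsity $s$, the gradient is measured at level $r$.

\begin{lemma}[Contraction]\label{lem:sweep}
Let $Q$ be positive semidefinite, with $\frac\alpha2\|v\|^2\le\ip v{Qv}\le2L\|v\|^2$ on $\cC_{2s}$, and let $F$ be affine with linear part $Q$. For all $U_1,\Theta\in\cC_r$,
\[
\|\Pi_rU_K-\Theta\|\le\frac12\|U_1-\Theta\|+\frac{70}\alpha\|F(\Theta)\|_{(r)} .
\]
\end{lemma}

The second step is that one sketch is accurate in all rounds, even when the covariates depend on it.

\begin{lemma}[Sketch accuracy]\label{lem:sketch}
Under Assumption~\ref{ass:design}, there is an event $\cG$ of probability at least $1-\delta$ on which, for all $t_0<n\le N$,
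\begin{align}
\tfrac12\alpha n\|v\|^2\le\|A_nv\|^2&\le2Ln\|v\|^2&&\text{for all }v\in\cC_{2s},\label{eq:S1}\\
\|E_nv\|_{(r)}&\le\alpha n\|v\|/5040&&\text{for all }v\in\cC_{2r}.\label{eq:S2}
\end{align}
\end{lemma}

The third step accounts for everything that the algorithm has forgotten.

\begin{lemma}[Accumulated error]\label{lem:bias}
For $n_j<n\le n_{j+1}$ and every $\Theta$,
\begin{equation}\label{eq:identity}
\hG_n(\Theta)-G_n(\Theta)=E_n(\Theta-\Theta_{n_j})+\sum_{l=1}^jE_{n_l}(\Theta_{n_l}-\Theta_{n_{l-1}}).
\end{equation}
Hence, on $\cG$, for all $t_0<n\le N$ and $\Theta\in\cC_r$,
\begin{equation}\label{eq:bias}
\|\hG_n(\Theta)-G_n(\Theta)\|_{(r)}\le\frac{\alpha}{1680}\sum_{l:\,n_l<n}n_l\|\Theta_{n_l}-\Theta\| .
\end{equation}
\end{lemma}

Together the lemmas give a bound that involves no statistical model. For $\Theta\in\cC_r$, let
\[
f_n(\Theta)=2^{-(n-t_0)}\|\Theta_{t_0}-\Theta\|+\frac{70}\alpha\sum_{i=t_0+1}^n2^{-(n-i)}\|\nabla\cL_i(\Theta)\|_{(r)} .
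\]
This is the bound that Lemma~\ref{lem:sweep} would give if the full Gram matrix were kept.

\begin{theorem}\label{thm:pathwise}
Under Assumption~\ref{ass:design}, on the event $\cG$, for all $t_0<n\le N$ and all $\Theta\in\cC_r$,
\[
\|\Theta_n-\Theta\|\le f_n(\Theta)+\frac16\sum_{l:\,n_l<n}\Big(\frac{n_l}n\Big)^{3/4}f_{n_l}(\Theta).
\]
\end{theorem}

Old errors are thus forgotten at the rate $n^{-3/4}$, which is faster than the statistical rate $n^{-1/2}$. Our main result follows. Define
\[
\rho_n=2^{-(n-t_0)}\quad\text{for }t_0<n\le n_0,\qquad
\rho_n=2^{-b}(n_0/n)^{3/4}\quad\text{for }n>n_0 .
\]

\begin{theorem}\label{thm:main}
Let $\Theta^*\in\cC_r$, and let Assumptions~\ref{ass:design} and~\ref{ass:noise} hold. Run Algorithm~\ref{alg:main} with the parameters \eqref{eq:params}. There is an event $\cG$ of probability at least $1-\delta$ such that, for all $t_0<n\le N$,
\[
\EE\big[\|\Theta_n-\Theta^*\|^2\one_{\cG}\big]\le18\rho_n^2\,\EE\|\Theta_{t_0}-\Theta^*\|^2+C\,\frac{r\sigma_x^2}{\alpha^2n}.
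\]
In particular, if $4^b\ge\alpha^2n_0\,\EE\|\Theta_{t_0}-\Theta^*\|^2/(r\sigma_x^2)$, the left side is $\cO(r\sigma_x^2/(\alpha^2n))$ for all $n_0\le n\le N$.
\end{theorem}

A start-up of logarithmic length is therefore enough, like the burn-in of \citet{yangsun}. One need not know that length accurately, because taking $b=m$ does not change the order of the memory.

Theorem~\ref{thm:pathwise} also gives a bound that is uniform in time. Call the noise \emph{conditionally $\sigma$-sub-Gaussian} if $\EE[e^{\lambda\epsilon_n}\mid X_n,\text{ all earlier rounds}]\le e^{\lambda^2\sigma^2/2}$ for all $n$ and all real $\lambda$.

\begin{corollary}\label{cor:subg}
Let $\Theta^*\in\cC_r$, let Assumption~\ref{ass:design} hold, and let the noise be conditionally $\sigma$-sub-Gaussian. With probability at least $1-2\delta$, for all $t_0<n\le N$,
\[
\|\Theta_n-\Theta^*\|^2\le18\rho_n^2\|\Theta_{t_0}-\Theta^*\|^2+C\,\frac{L\sigma^2(h+\ell)}{\alpha^2n}.
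\]
\end{corollary}

We now specialize, taking $r=s^*$ and $\ell\le h$. The latter allows a horizon that is doubly exponential in $h$.

\subsection{Online Sparse Linear Regression}

Algorithm~\ref{alg:main} keeps $\cO(\kappa^2s^*d\log(ed/s^*))$ numbers in place of $d^2$, and each of its estimates has at most $s^*$ nonzero entries. For bounded $\kappa$, the statistical term in Corollary~\ref{cor:subg} is $\sigma^2s^*\log(ed/s^*)/(\alpha n)$. This is the minimax rate for estimators that hold all of the data \citep{rwy}.

\subsection{Online Low-Rank Matrix Sensing}

Here the algorithm keeps $\cO(\kappa^2s^*(d_1+d_2)d_1d_2)$ numbers. For $d\times d$ matrices, with $s^*$ and $\kappa$ bounded, the memory falls from $d^4$ to $d^3$. For bounded $\kappa$, the statistical term is $\sigma^2s^*(d_1+d_2)/(\alpha n)$. This is again the minimax rate, with no logarithmic factor \citep{cp}.

\section{No Batch Initialization}\label{sec:nobatch}

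The design may remain degenerate for a long time, so that the first $t_0$ observations cannot be stored. In that case we also sketch the responses, $y_n=\sum_{i\le n}z_iY_i$, and replace line~4 of Algorithm~\ref{alg:main} by
\begin{equation}\label{eq:nobatch}
\hG_n(\Theta)=A_n^\top(A_n\Theta-y_n),\qquad n\le n_0 .
\end{equation}
No observation is stored, and the memory is $\cO(mD)$ from the first round for all $t_0$ and $b$. Now $t_0$ is simply a known time after which Assumption~\ref{ass:design} holds.

\begin{proposition}\label{prop:nobatch}
In the setting of Theorem~\ref{thm:main}, suppose also that $\EE\epsilon_i^2\le\sigma^2$ for $i\le n_0$. With the change \eqref{eq:nobatch}, for all $t_0<n\le N$,
\[
\EE\big[\|\Theta_n-\Theta^*\|^2\one_{\cG}\big]\lesssim\rho_n^2\,\EE\|\Theta_{t_0}-\Theta^*\|^2+\frac{r\sigma_x^2}{\alpha^2n}+\frac{L\sigma^2}{\alpha^2}\min\Big\{1,\Big(\frac{n_0}n\Big)^{3/2}\Big\}.
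\]
\end{proposition}

The additional term is of lower order in $n$, does not involve $\|\Theta^*\|$, and vanishes when there is no noise.

\section{Memory Lower Bounds}\label{sec:lower}

We now show that memory of order $hD$ is necessary. The algorithms in this section have unlimited computing power, know all problem parameters, and have free access to a random seed that is independent of the stream. They are restricted only once: what they retain about the data between two specified rounds must fit in a given number of bits. The hard covariates are fixed in advance, so adaptivity plays no role.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ for which the following holds in both the vector and the matrix case. Let $r\ge2$, $h\ge C$, and let $T\ge D$ be an integer. Consider any one-pass algorithm that retains at most $chD$ bits between rounds $3T$ and $3T+1$, and let $\widetilde\Theta_N$ be its final estimate.
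\begin{enumerate}
\item[(a)] Let $t_0=4T$, $N=8T$, and let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$ for any $\sigma\ge0$. There are $\Theta^*\in\cC_r$ with $\|\Theta^*\|^2=2$ and covariates that satisfy Assumption~\ref{ass:design} with $\kappa=200$ for every $s$, such that $\|\widetilde\Theta_N-\Theta^*\|\ge1/4$ with probability at least $1/2$.
\item[(b)] Let $t_0=T$ and $N=BT$ for an integer $B\ge4$. There are $\Theta^*\in\cC_r$ with $\|\Theta^*\|^2=2$, covariates that satisfy Assumption~\ref{ass:design} with $\kappa=110B$ for every $s$, and mean-zero noise that satisfies Assumption~\ref{ass:noise}, such that with probability at least $1/4$,
\[
\|\widetilde\Theta_N-\Theta^*\|^2\ge\frac1{16}\ge c\,\kappa\,\frac{r\sigma_x^2}{\alpha^2N}.
\]
\end{enumerate}
\end{theorem}

In part (a) the initial batch is streamed. When $\sigma=0$, both the bound of \citet{yangsun} and Proposition~\ref{prop:nobatch} with $b=4T$ give an error that is exponentially small in $T$. Either guarantee therefore needs $\Omega(hD)$ bits.

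Part (b) shows that the obstruction persists when memory is unlimited during the initial batch and a start-up of length $b=T$. Below $chD$ bits, the error exceeds the offline bound by a factor of order $\kappa$. Taking $B$ to be a large constant, we see that the guarantee of Theorem~\ref{thm:main} needs $\Omega(hD)$ bits. The noise in part (b) is dependent within the initial batch, which Assumption~\ref{ass:noise} allows.

The hard stream hides a table with order $D$ entries, each worth order $h$ bits. Its third stretch states that one half of $\Theta^*$ is a given linear function of the other half. Its fourth stretch reveals the other half, which selects an entry of the table. By then the algorithm must have stored a constant fraction of the table.

\section{Conclusions}

For sparse regression and low-rank matrix sensing in arbitrary order, the Gram matrix can be replaced by one gradient and a sketch with $\cO(\kappa^2h)$ rows. The resulting algorithm matches the offline error bound up to a universal constant, even on adaptive streams, and its memory has the optimal dependence on the dimension and the sparsity.

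Some gaps remain. Unlike the bound of \citet{yangsun}, ours excludes an event of probability $\delta$, and its initial error decays geometrically only during the start-up. Our numerical constants are large, so the gains in $\kappa$ are gains in order of magnitude, and we report no experiments. The upper bound counts real numbers and ignores rounding, while the lower bound counts bits. We do not know whether the factor $\kappa^2$ in the memory is needed. Nor do we know whether less memory suffices when the initial batch is stored and the noise is independent.

\clearpage
\appendix

\noindent
Appendices~\ref{app:main}, \ref{app:nobatch} and~\ref{app:lower} contain the proofs for Sections~\ref{sec:main}, \ref{sec:nobatch} and~\ref{sec:lower}, respectively. Supporting lemmas come at the end of the appendix that first uses them.

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sweep}}

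\begin{proof}
Write $\|v\|_Q^2=\ip v{Qv}$, $\Delta_k=U_k-\Theta$ and $P_k=\Pi_rF(U_k)$. Let $R=\|\Delta_1\|$ and $\xi=\|F(\Theta)\|_{(r)}$. By \eqref{eq:sweep}, $(k+1)\Delta_{k+1}=k\Delta_k+\Delta_1-k\eta P_k$. Therefore
\begin{equation}\label{eq:expand}
(k+1)^2\|\Delta_{k+1}\|_Q^2-k^2\|\Delta_k\|_Q^2
=2k\ip{Q\Delta_k}{\Delta_1}-2k^2\eta\ip{Q\Delta_k}{P_k}+\|\Delta_1-k\eta P_k\|_Q^2 .
\end{equation}
Let $a=\|P_k\|=\|F(U_k)\|_{(r)}$. We have $Q\Delta_k=F(U_k)-F(\Theta)$ and $\ip{F(U_k)}{P_k}=a^2$. Since $\Delta_1\in\cC_{2r}$ and $P_k\in\cC_r$, inequality \eqref{eq:split} and the choice $\eta=1/(2L)$ give
\[
\ip{Q\Delta_k}{\Delta_1}\le\sqrt2(a+\xi)R,\qquad
\ip{Q\Delta_k}{P_k}\ge a^2-a\xi,\qquad
\|\Delta_1-k\eta P_k\|_Q\le\frac{R+k\eta a}{\sqrt\eta}.
\]
Put $x=R/\sqrt\eta$, $y=k\sqrt\eta\,a$ and $w=k\sqrt\eta\,\xi$. The right side of \eqref{eq:expand} is at most
\begin{align*}
2\sqrt2(y+w)x-2y^2+2yw+(x+y)^2
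&=-y^2+2y\big(w+(1+\sqrt2)x\big)+2\sqrt2\,xw+x^2\\
&\le w^2+(2+4\sqrt2)xw+(4+2\sqrt2)x^2\\
&\le5w^2+11x^2 .
\end{align*}
The second line maximizes over $y$, and the third uses $8xw\le4x^2+4w^2$. Summing over $k<K$ and using $\|\Delta_1\|_Q^2\le x^2$, we get
\[
K^2\|\Delta_K\|_Q^2\le11KR^2/\eta+\tfrac53K^3\eta\,\xi^2 .
\]
Now $\Delta_K\in\cC_{2s}$ and $704\kappa\le K\le705\kappa$, so
\[
\|\Delta_K\|^2\le\frac{44\kappa}KR^2+\frac{5K}{3\kappa}\frac{\xi^2}{\alpha^2}\le\Big(\frac R4+\frac{35\xi}\alpha\Big)^2 .
\]
Finally, $\|\Pi_rU_K-U_K\|\le\|\Theta-U_K\|$ because $\Theta\in\cC_r$. Hence $\|\Pi_rU_K-\Theta\|\le2\|\Delta_K\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}

\begin{proof}
For $\tau\le1$, the set $\cS_k$ contains a $\tau$-net of size at most $\binom dk(3/\tau)^k$ in the vector case with $k\le d$. In the matrix case it contains one of size at most $(9/\tau)^{(d_1+d_2+1)k}$ \citep[Lemma 3.1]{cp}. In both cases, for every integer $j\ge1$,
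\begin{equation}\label{eq:net}
\cS_{jr}\text{ contains a $\tau$-net of size at most }\exp\{Cjh\log(2/\tau)\}.
\end{equation}

Let $\mathcal N_1$ be such a net of $\cS_{2s}$ with $\tau=1/(20\sqrt\kappa)$, so that $\log|\mathcal N_1|\le C\kappa^2h$. Let $\mathcal N_2$ be a $1/8$-net of $\cS_{2r}$ with $\log|\mathcal N_2|\le Ch$. Apply Lemma~\ref{lem:fixed} below with $\gamma=1/4$ to each point of $\mathcal N_1$. Apply it with $\gamma=\gamma_2:=1/(10080\kappa)$ to the normalization of each nonzero $u\pm v$ with $u,v\in\mathcal N_2$. Let $\cG$ be the intersection of these events. If $C_0$ is large enough, a union bound shows that $\cG$ has probability at least $1-\delta$.

Work on $\cG$ and fix $t_0<n\le N$. All the unit vectors just listed lie in $\cS_{2s}$. By Assumption~\ref{ass:design}, each has $\ip v{H_nv}\in[\alpha,LN]$, so the conclusion of Lemma~\ref{lem:fixed} applies in round $n$.

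For \eqref{eq:S1}, let $\Gamma=\max_{v\in\cS_{2s}}\|A_nv\|$. If $v\in\cS_{2s}$ and $v_0\in\mathcal N_1$ is within $\tau$ of $v$, then $\|A_n(v-v_0)\|\le\sqrt2\,\tau\Gamma$ by \eqref{eq:split}. Thus $\Gamma\le\sqrt{5Ln/4}+\sqrt2\,\tau\Gamma$, which gives $\Gamma\le\sqrt{2Ln}$. Also
\[
\|A_nv\|\ge\sqrt{3\alpha n/4}-\sqrt2\,\tau\sqrt{2Ln}=\Big(\frac{\sqrt3}2-\frac1{10}\Big)\sqrt{\alpha n}\ge\sqrt{\alpha n/2}.
\]

For \eqref{eq:S2}, polarization gives, for $u,v\in\mathcal N_2$,
\[
|\ip u{E_nv}|\le\tfrac14\gamma_2Ln\big(\|u+v\|^2+\|u-v\|^2\big)=\gamma_2Ln .
\]
Let $\Gamma'=\max_{u,v\in\cS_{2r}}|\ip u{E_nv}|$. Approximating $u$ and $v$ from the net and using \eqref{eq:split}, we get $\Gamma'\le\gamma_2Ln+2(\sqrt2/8)\Gamma'$. Hence $\Gamma'\le2\gamma_2Ln=\alpha n/5040$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
During rounds $n_j<n\le n_{j+1}$ the anchor is $\Theta_{n_j}$, and the vectors $g$ and $G_n(\Theta_{n_j})$ receive the same increments. Therefore
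\begin{equation}\label{eq:onestep}
\hG_n(\Theta)-G_n(\Theta)=\big(\hG_{n_j}-G_{n_j}\big)(\Theta_{n_j})+E_n(\Theta-\Theta_{n_j}).
\end{equation}
Since $\hG_{n_0}=G_{n_0}$, induction on $j$ gives \eqref{eq:identity}.

Inequality \eqref{eq:bias} is trivial for $n\le n_0$. Otherwise, write $e_i=\|\Theta_i-\Theta\|$. Every difference of parameters in \eqref{eq:identity} lies in $\cC_{2r}$. By \eqref{eq:S2}, the left side of \eqref{eq:bias} is at most $\alpha/5040$ times
\begin{equation}\label{eq:coeff}
2n_je_{n_j}+\sum_{l=1}^jn_l(e_{n_l}+e_{n_{l-1}})=2n_0e_{n_0}+3\sum_{l=1}^jn_le_{n_l},
\end{equation}
which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pathwise}}

\begin{proof}
Fix $\Theta\in\cC_r$. Write $e_n=\|\Theta_n-\Theta\|$, $f_n=f_n(\Theta)$ and $S(n)=\sum_{l:n_l<n}n_le_{n_l}$. The linear part of $\hG_n/n$ is $H_n/n$ or $A_n^\top A_n/n$. By Assumption~\ref{ass:design} and \eqref{eq:S1}, Lemma~\ref{lem:sweep} applies in every round. With \eqref{eq:bias} it yields
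\[
e_n\le\frac12e_{n-1}+\frac{70}\alpha\|\nabla\cL_n(\Theta)\|_{(r)}+\frac{S(n)}{24n}.
\]
Since $n/(n-k)\le k+1$ for $0\le k<n$,
\begin{equation}\label{eq:four}
\sum_{i=1}^n2^{-(n-i)}\frac ni\le\sum_{k\ge0}2^{-k}(k+1)=4 .
\end{equation}
The function $S$ is nondecreasing, so unrolling the recursion gives
\begin{equation}\label{eq:unrolled}
e_n\le f_n+\frac{S(n)}{6n}.
\end{equation}
Let $S_j=\sum_{l\le j}n_le_{n_l}$ and $S_{-1}=0$. At $n=n_j$, inequality \eqref{eq:unrolled} gives $S_j\le\frac76S_{j-1}+n_jf_{n_j}$. As $7/6\le2^{1/4}$, for $n_j<n\le n_{j+1}$ we obtain
\[
S(n)=S_j\le\sum_{l\le j}2^{(j-l)/4}n_lf_{n_l}\le\sum_{l\le j}\Big(\frac n{n_l}\Big)^{1/4}n_lf_{n_l}.
\]
Substituting this into \eqref{eq:unrolled} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Assumption~\ref{ass:noise}, the $L^2$ norm of $\|\nabla\cL_i(\Theta^*)\|_{(r)}$ is at most $\sigma_x\sqrt{r/i}$. Apply Minkowski's inequality to Theorem~\ref{thm:pathwise}. Then use Lemma~\ref{lem:sums} with $R^2=\EE\|\Theta_{t_0}-\Theta^*\|^2$, $a=70\sqrt r\sigma_x/\alpha$ and $a'=0$. This gives
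\[
\Big(\EE\big[\|\Theta_n-\Theta^*\|^2\one_\cG\big]\Big)^{1/2}\le3\rho_nR+\frac{630\sqrt r\,\sigma_x}{\alpha\sqrt n}.
\]
Squaring proves the first claim. The second follows because $\rho_n^2\le4^{-b}n_0/n$ for $n\ge n_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:subg}}

\begin{proof}
We may assume $\sigma>0$. Take a $1/4$-net of $\cS_r$ as in \eqref{eq:net}, and let $x=C(h+\ell)$. For each net point $u$ and each $0\le j\le\lceil\log_2N\rceil$, put $\lambda=\{2x/(\sigma^2L2^j)\}^{1/2}$. The process
\[
\exp\Big\{\lambda\sum_{i\le n}\epsilon_i\ip{X_i}u-\frac{\lambda^2\sigma^2}2\ip u{H_nu}\Big\}
\]
is a nonnegative supermartingale that starts at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these processes ever exceeds $e^x$.

On this event, let $t_0<n\le N$ and choose $j$ with $2^{j-1}<n\le2^j$. Since $\ip u{H_nu}\le L2^j$,
\[
\sum_{i\le n}\epsilon_i\ip{X_i}u\le\sigma\sqrt{2xL2^j}\le2\sigma\sqrt{xLn}.
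\]
By \eqref{eq:split}, the maximum over $\cS_r$ is at most twice the maximum over the net. Hence $\|\nabla\cL_n(\Theta^*)\|_{(r)}\le4\sigma\sqrt{xL/n}$. Theorem~\ref{thm:pathwise} and Lemma~\ref{lem:sums} complete the proof.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:fixed}
Fix a unit vector $v$ and $\gamma\in(0,1]$, and let $V_n=\ip v{H_nv}$. With probability at least $1-2\log_2(2\kappa N)e^{-m\gamma^2/27}$,
\[
\big|\|A_nv\|^2-V_n\big|\le\gamma V_n\qquad\text{for every $n$ with }\alpha\le V_n\le LN .
\]
\end{lemma}

\begin{proof}
For $a\in\RR$, define
\[
Z_n(a)=(1+aV_n)^{-m/2}\exp\Big\{\frac{am\|A_nv\|^2}{2(1+aV_n)}\Big\}
\]
if $1+aV_n>0$, and $Z_n(a)=0$ otherwise. We claim that this is a supermartingale. Condition on all earlier rounds and on $(X_n,Y_n)$. Then $V_n$ is fixed, and $w=\sqrt mA_nv$ is Gaussian with mean $\bar w=\sqrt mA_{n-1}v$ and covariance $\tau I_m$, where $\tau=V_n-V_{n-1}$. For $\beta\tau<1$,
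\[
\EE e^{\beta\|w\|^2/2}=(1-\beta\tau)^{-m/2}\exp\Big\{\frac{\beta\|\bar w\|^2}{2(1-\beta\tau)}\Big\}.
\]
If $1+aV_n>0$, take $\beta=a/(1+aV_n)$. Then $1-\beta\tau=(1+aV_{n-1})/(1+aV_n)>0$, and the conditional mean of $Z_n(a)$ equals $Z_{n-1}(a)$. Otherwise $Z_n(a)=0$. This proves the claim. Since $Z_0(a)=1$, Ville's inequality gives $\Pr(\sup_nZ_n(a)\ge e^x)\le e^{-x}$.

Cover $[\alpha,LN]$ by at most $\log_2(2\kappa N)$ intervals $[V,2V]$, and for each interval consider the two values $a=\pm\gamma/(8V)$. Suppose that $V_n\in[V,2V]$ and $\|A_nv\|^2=(1+\theta)V_n$ with $|\theta|>\gamma$. Choose $a$ with the sign of $\theta$, and put $y=aV_n$, so that $\gamma/8\le|y|\le\gamma/4$. Using $\log(1+y)\le y$,
\[
\frac2m\log Z_n(a)=\frac{y(1+\theta)}{1+y}-\log(1+y)\ge\frac{y(\theta-y)}{1+y}\ge\frac{3\gamma^2}{40}.
\]
Thus $Z_n(a)\ge e^{m\gamma^2/27}$. A union bound over the values of $a$ finishes the proof.
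\end{proof}

\begin{lemma}\label{lem:sums}
Let $R,a,a'\ge0$ and $\phi_i=ai^{-1/2}+a'\min\{1,n_0/i\}$. Define $\bar f_n=2^{-(n-t_0)}R+\sum_{i=t_0+1}^n2^{-(n-i)}\phi_i$. For all $n>t_0$,
\[
\bar f_n+\frac16\sum_{l:\,n_l<n}\Big(\frac{n_l}n\Big)^{3/4}\bar f_{n_l}\le3\rho_nR+\frac{9a}{\sqrt n}+9a'\min\Big\{1,\Big(\frac{n_0}n\Big)^{3/4}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $i\phi_i$ is nondecreasing, \eqref{eq:four} gives $\bar f_n\le2^{-(n-t_0)}R+4\phi_n$. This settles the case $n\le n_0$. For $n\ge n_0$ we have $2^{-(n-n_0)}\le n_0/n$, so
\[
\bar f_n\le(2^{-b}R+4a')\frac{n_0}n+\frac{4a}{\sqrt n}.
\]
Because $\sum_{l\ge0}2^{-l/4}<6.3$,
\[
\sum_{l:\,n_l<n}\Big(\frac{n_l}n\Big)^{3/4}\frac{n_0}{n_l}\le6.3\Big(\frac{n_0}n\Big)^{3/4},
\qquad
\sum_{l:\,n_l<n}\Big(\frac{n_l}n\Big)^{3/4}\frac1{\sqrt{n_l}}\le\frac{6.3}{\sqrt n}.
\]
The left side of the lemma is therefore at most $2.05\{(2^{-b}R+4a')(n_0/n)^{3/4}+4a/\sqrt n\}$.
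\end{proof}

\section{Proofs for Section~\ref{sec:nobatch}}\label{app:nobatch}

\subsection{Proof of Proposition~\ref{prop:nobatch}}

\begin{proof}
For $t_0<n\le n_0$, definition \eqref{eq:nobatch} gives $\hG_n(\Theta)-G_n(\Theta)=E_n(\Theta-\Theta^*)+\beta_n$, where
\[
\beta_n=\sum_{i\le n}\epsilon_iX_i-A_n^\top\sum_{i\le n}z_i\epsilon_i .
\]
On $\cG$, Assumption~\ref{ass:design}, inequality \eqref{eq:S1} and the Cauchy--Schwarz inequality give
\[
\|\beta_n\|_{(r)}\le\bar\beta_n:=\sqrt{Ln}\Big(\sum_{i\le n}\epsilon_i^2\Big)^{1/2}+\sqrt{2Ln}\,\Big\|\sum_{i\le n}z_i\epsilon_i\Big\| .
\]
The terms $z_i\epsilon_i$ are martingale differences with $\EE\|z_i\epsilon_i\|^2\le\sigma^2$. Hence the $L^2$ norm of $\bar\beta_n$ is at most $3\sqrt L\,\sigma n$.

For $n>n_0$, identity \eqref{eq:onestep} still holds. The right side of \eqref{eq:identity} therefore gains the two terms $\beta_{n_0}+E_{n_0}(\Theta_{n_0}-\Theta^*)$. Take $\Theta=\Theta^*$. The second new term raises the coefficient of $n_0e_{n_0}$ in \eqref{eq:coeff} from $2$ to $3$, which \eqref{eq:bias} already allows. So for all $t_0<n\le N$, inequality \eqref{eq:bias} holds at $\Theta^*$ with the additional term $\bar\beta_{\min\{n,n_0\}}$.

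The proof of Theorem~\ref{thm:pathwise} now applies, with $\|\nabla\cL_i(\Theta^*)\|_{(r)}$ increased by $\bar\beta_{\min\{i,n_0\}}/i$ in the definition of $f_n$. We conclude as in the proof of Theorem~\ref{thm:main}, using Lemma~\ref{lem:sums} with $a'=210\sqrt L\,\sigma/\alpha$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $k=\lfloor r/2\rfloor\ge r/3$. Take the decomposition $\RR^D=\VV_1\oplus\VV_2$, the vectors $x_1,\dots,x_p$ and the distribution $\mu$ from Lemma~\ref{lem:table} below. Let $P_1$ and $P_2$ be the projections onto $\VV_1$ and $\VV_2$. Draw $w_1,\dots,w_p$ independently from $\mu$, put $W=\sum_jw_jx_j^\top$, and condition on $\|W\|_\op^2\le8$. By Lemma~\ref{lem:barrier}, this event has probability at least $2^{-p}$. Draw $J$ independently and uniformly from $\{1,\dots,p\}$, and set
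\[
\Theta^*=x_J+w_J .
\]
Then $\Theta^*\in\cC_r$, $\|\Theta^*\|^2=2$ and $\|\Theta^*\|_\star^2\le6/k\le18/r$. Moreover,
\begin{equation}\label{eq:hidden}
(P_2-W)\Theta^*=0,\qquad P_1\Theta^*=x_J .
\end{equation}

\medskip\noindent\textbf{Step 1: the streams.}
To \emph{present} a $D\times D$ matrix is to use its rows as covariates, followed by zero covariates, for a total of $T$ rounds. For part (b), present the four matrices
\[
\sqrt T\,I,\qquad 0,\qquad \sqrt{BT}\,(P_2-W),\qquad \sqrt{BT}\,P_1
\]
in this order, and then use zero covariates up to round $BT$. The noise is $\epsilon_i=\zeta\ip{X_i}{\Theta^*}$ for $i\le T$ and zero afterwards, where $\zeta$ is a single independent uniform sign. For part (a), take $B=8$, replace the first matrix by $0$, and use the given Gaussian noise.

\medskip\noindent\textbf{Step 2: the assumptions.}
Let $Q=(P_2-W)^\top(P_2-W)+P_1$. For $v=v_1+v_2$ with $v_i\in\VV_i$, we have $\ip v{Qv}=\|v_2-Wv_1\|^2+\|v_1\|^2$. The Cauchy--Schwarz inequality gives
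\[
\|v_2-Wv_1\|\le3\|v\|,\qquad
\|v_2\|\le\|v_2-Wv_1\|+\sqrt8\,\|v_1\|\le3\ip v{Qv}^{1/2}.
\]
Hence $I/10\preceq Q\preceq10I$.

In part (a), $H_n=8TQ$ for $4T<n\le8T$. So Assumption~\ref{ass:design} holds with $\alpha=1/10$ and $L=20$.

In part (b), $TI\preceq H_n\preceq(1+10B)TI$ for $n>T$, and $H_n\succeq(BT/10)I$ for $n\ge4T$. So Assumption~\ref{ass:design} holds with $\alpha=1/10$ and $L=11B$. For $n\ge T$ we have $\sum_{i\le n}\epsilon_iX_i=\zeta T\Theta^*$, so Assumption~\ref{ass:noise} holds with $\sigma_x^2=18T/r$. Thus $\kappa r\sigma_x^2/(\alpha^2N)=198000$, which gives the second inequality of part (b).

\medskip\noindent\textbf{Step 3: counting memory states.}
Fix the seed. In part (a) fix the noise, and in part (b) condition on $\zeta=-1$. By \eqref{eq:hidden}, the data up to round $3T$ depend on $W$ but not on $J$, and the later data depend on $J$ but not on $W$. If the algorithm retains $M$ bits, its state after round $3T$ is a function $\omega(W)\in\{0,1\}^M$, and its output has the form $\widetilde\Theta(\omega(W),J)$.

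Call $j$ \emph{good} for a string $\omega$ if $\|P_2\widetilde\Theta(\omega,j)-w_j\|\le1/4$. For a fixed $\omega$, and before conditioning on $\|W\|_\op$, these $p$ events are independent. By Lemma~\ref{lem:table}, each has probability at most $2e^{-c_1h}$. After conditioning, the probability that some $\omega$ has at least $p/4$ good indices is therefore at most
\[
2^p\cdot2^M\cdot2^p\big(2e^{-c_1h}\big)^{p/4}.
\]
Since $p\ge D/12$, this is at most $1/4$ when $h\ge C$ and $M\le chD$. It follows that $J$ is good for $\omega(W)$ with probability at most $1/4+1/4$. When $J$ is not good, $\|\widetilde\Theta_N-\Theta^*\|>1/4$.

Averaging over the seed and the noise, the error exceeds $1/4$ with probability at least $1/2$ in part (a) and at least $1/4$ in part (b). The same then holds for some fixed value of $(W,J)$.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:table}
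Let $r\ge2$ and $k=\lfloor r/2\rfloor$. There are an orthogonal decomposition $\RR^D=\VV_1\oplus\VV_2$ and an integer $p$ with $D/12\le p\le\dim\VV_2$ such that the following hold.
\begin{enumerate}
\item[(i)] The set $\VV_1\cap\cS_k$ contains orthonormal vectors $x_1,\dots,x_p$ with $\|x_j\|_\star\le\sqrt{2/k}$.
\item[(ii)] There is a distribution $\mu$ on $\VV_2\cap\cS_k$ under which $\|w\|_\star=k^{-1/2}$ and $\EE ww^\top=P_2/\dim\VV_2$. Every ball of radius $1/4$ has $\mu$-measure at most $2e^{-c_1h}$, where $c_1>0$ is universal.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_1,\dots,\varphi_k$ be the discrete cosine basis of $\RR^k$. It is orthonormal, and its entries are at most $\sqrt{2/k}$ in absolute value. For the last claim in (ii), it is enough to bound $\Pr(\|w-w_0\|\le1/2)$ for each $w_0$ in the support of $\mu$.

\emph{Vector case.} Let $q=\lfloor d/(2k)\rfloor\ge1$ and $p=qk\in[d/4,d/2]$. Let $\VV_2$ be spanned by the last $p$ coordinates. Split the first $p$ coordinates into $q$ groups of size $k$, and place the cosine basis on each group. This gives (i).

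For (ii), split the coordinates of $\VV_2$ into $k$ groups of size $q$. Independently in each group, put $\pm k^{-1/2}$ at one position, with uniform position and uniform sign. The moment identity is immediate. Each group in which $w$ and $w_0$ differ contributes at least $2/k$ to $\|w-w_0\|^2$. So $\|w-w_0\|\le1/2$ forces agreement in all but $\lfloor k/8\rfloor$ groups. This has probability at most
\[
(8e)^{k/8}(2q)^{-7k/8}\le(2q)^{-k/4},
\]
because $8e\le(2q)^5$. Since $2q\ge\max\{2,d/r\}$ and $k\ge r/3$, the last expression is at most $e^{-c_1h}$.

\emph{Matrix case.} By transposition, assume $d_1\ge d_2$. Let $d'=\lfloor d_2/2\rfloor\ge k$, and let $\VV_2$ consist of the matrices supported on the last $d'$ columns. The first $d'$ columns contain $\lfloor d_1/k\rfloor\lfloor d'/k\rfloor$ disjoint $k\times k$ blocks. On each block take the $k^2$ matrices $\mathrm{diag}(\varphi_a)Z^i$, $1\le a,i\le k$, where $Z$ is the cyclic shift. These are orthonormal, have rank at most $k$, and have spectral norm at most $\sqrt{2/k}$. Their total number $p$ satisfies $D/12\le d_1d'/4\le p\le d_1d'$. This gives (i).

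For (ii), let $w=k^{-1/2}UV^\top$, where $U\in\RR^{d_1\times k}$ and $V\in\RR^{d'\times k}$ are independent and uniform among matrices with orthonormal columns. The moment identity follows from orthogonal invariance. If $\|w-w_0\|\le1/2$, then $\ip w{w_0}\ge7/8$. Given $V$, this inner product is a mean-zero function of $U$ that is $k^{-1/2}$-Lipschitz in the Frobenius norm. Since $k<d_1$, we can realize $U$ as $k$ columns of a uniform element of $SO(d_1)$. A $\lambda$-Lipschitz function on $SO(d_1)$ deviates from its mean by at least $x$ with probability at most $2\exp(-cd_1x^2/\lambda^2)$ \citep[Theorem 5.2.7]{versh}. The required probability is thus at most $2e^{-ckd_1}$, and $kd_1\ge h/6$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $w_1,\dots,w_p$ be independent random vectors in $\RR^{p'}$ with $p\le p'$ and $\EE w_jw_j^\top=I/p'$. Then $\|\sum_jw_jw_j^\top\|_\op\le8$ with probability at least $2^{-p}$.
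\end{lemma}

\begin{proof}
For a symmetric matrix $R\prec uI$, let $\Phi^u(R)=\tr(uI-R)^{-1}$. We use the following fact \citep[Lemma 3.3]{bss}. If $u'>u$ and
\[
\Lambda(w):=\frac{w^\top(u'I-R)^{-2}w}{\Phi^u(R)-\Phi^{u'}(R)}+w^\top(u'I-R)^{-1}w\le1,
\]
then $R+ww^\top\prec u'I$ and $\Phi^{u'}(R+ww^\top)\le\Phi^u(R)$.

Let $R_j=\sum_{i\le j}w_iw_i^\top$ and $u_j=4+4j/p'$. Consider the property that $R_j\prec u_jI$ and $\Phi^{u_j}(R_j)\le p'/4$. It holds for $j=0$. Suppose it holds for $j$, and take $(R,u,u')=(R_j,u_j,u_{j+1})$. Since $\Phi^u(R)-\Phi^{u'}(R)\ge(u'-u)\tr(u'I-R)^{-2}$,
\[
\EE\big[\Lambda(w_{j+1})\mid w_1,\dots,w_j\big]\le\frac1{p'(u'-u)}+\frac{\Phi^u(R)}{p'}\le\frac12 .
\]
By Markov's inequality, the property passes to $j+1$ with conditional probability at least $1/2$. It therefore holds for $j=p$ with probability at least $2^{-p}$, and $u_p\le8$.
\end{proof}

\end{document}
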